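# TWO HEADS ANSWER, ALIGNMENT NEEDS Θ(k): ONE ATTENTION LAYER UNDER k SWAPS AND RANDOM RULE ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SIGMA teaches a model to follow edited guidance by aligning the centered scores of all candidates. It reports transfer to several binding swaps combined with one reordering, reversal. We determine how far such alignment can be extended in one softmax attention layer with linear readout, when descriptions and outputs occupy separate tokens. The results concern a fixed input and $m$ sibling labels, with unlimited width and precision.

Two heads suffice to answer correctly under every binding and order. Two heads also suffice for exact alignment under every binding in the base and reversed orders. Under a uniformly random order and $k<m/2$ random swaps, however, $\Theta(k)$ heads are necessary and sufficient to reach a quarter of the alignment error of ignoring the guidance. The main tool is an analogue of the Eckart–Young theorem. For uniform bindings and any independent law of orders, the least error of $H$ heads lies between the tails of a second-moment spectrum after $50H$ and after $H-1$ eigenvalues. The lower bounds hold for every training method, but do not cover deeper models.

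## 1 INTRODUCTION

A routing table pairs intent descriptions with outputs. SIGMA (Anonymous, 2027) fine-tunes a model on two edits of such a table: exchanging the outputs of two siblings, and reversing the rules. Its loss asks that the whole centered score vector move with the outputs and ignore the order. The trained models transfer to as many as eight swaps, with or without reversal. The paper closes by asking about broader families of updates.

The obstacle studied here is that *a model able to answer under every update may be unable to align its scores under them*. SIGMA's composition bound takes the local residuals as given, and its samplewise guarantee assumes that the best predictor is already aligned. Neither result says when small residuals are attainable.

This leads to a question: *How many swaps and how many rule orders can a model of a given size absorb?* We answer it, up to constants, for one attention layer with linear readout and a fixed input.

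We make three contributions:

- **Answers and reversal are cheap.** Two heads give the correct answer on every view. Two heads also give zero residual under all bindings in the two orders that SIGMA tests (Section 3).
- **A spectral law for rule orders.** Under uniform bindings, $H$ heads perform like a low-rank approximation of rank between $H-1$ and $50H$, for every independent law of orders (Section 5.1).
- **A limit on composition.** Under uniformly random orders, following $k<m/2$ swaps with small constant relative error takes $\Theta(k)$ heads. More annotations or better training edits cannot lower this requirement (Section 5.2).

## 2 RELATED WORK

**Lookup in one layer.** Sanford et al. (2024) show that one-layer induction on length-$n$ inputs requires heads × width × precision to be $\Omega(n)$. Peng et al. (2024) give a related average-case bound for function composition. Kozachinskiy et al. (2025) treat infinite precision, but their bounds still count width. For linear attention, Guo et al. (2026) bound exact reconstruction under all bindings by heads times key dimension, plus one. Our bounds count heads alone. They also hold at constant relative error and are matched by constructions.

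**Head complexity.** Hsu & Xu (2026) and Rajaraman et al. (2026) prove that parity needs linearly many heads, at any width and precision. Viswanathan et al. (2026) study Boolean classifiers through ratios of affine functions. Those results concern computing a decision. In our problem two heads already compute the decision, and the obstruction lies in the scores. We know of no earlier spectral characterization of this kind for softmax heads.

**Proof techniques.** Splitting an attention sum between two groups of tokens comes from the communication arguments above. Kozachinskiy et al. (2025) also use parameter counting in the style of Warren (1968) and Goldberg & Jerrum (1995). The penalized correlation in our proof is an offset process (Liang et al., 2015), and one construction uses the random-sign sketch of Alon et al. (1999). The new steps are to eliminate the value vectors before counting, to cancel the resulting logarithm using the tails of a random permutation, and to split tokens by label when few labels move.

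## 3 PRELIMINARY STUDY

**Setting.** Fix an input with true label $z$, one of $m\ge2$ siblings. Name each output after the label bound to it in the base guidance, so that both are indexed by $[m]$.

A *view* $g=(\alpha,a)$ consists of an order $\alpha\in S_m$ and a binding $a\in S_m$. Slot $i$ holds two tokens: the description of $\alpha(i)$ and the output $\beta(i)=a(\alpha(i))$. The correct answer is $a(z)$, and the base view is $g_0=(\mathrm{id},\mathrm{id})$. Define permutation matrices by

$$Ae_i=e_{\alpha(i)},\qquad Be_i=e_{\beta(i)},\qquad P_g=BA^\top .$$

Thus $P_ge_c=e_{a(c)}$.

A token $\tau$ is a position together with its content. The prompt has $N_0$ tokens, and those outside the slots are fixed. An **$H$-head reader**, for $H\ge1$, has scores

$$s_g=s_0+\sum_{h=1}^H\frac{\sum_{\tau\in g}w_h(\tau)\,y_h(\tau)}{\sum_{\tau\in g}w_h(\tau)},\qquad w_h(\tau)>0,\quad s_0,\,y_h(\tau)\in\mathbb R^m. \tag{1}$$

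The weights, the values and $s_0$ are arbitrary and may depend on the input. This covers a softmax layer with any positional encoding, a skip connection and a linear readout. The centered scores are $u_g=P_\perp s_g$, where $P_\perp$ projects onto $\mathbf 1^\perp$.

**Findings.** Appendix A.1 gives two constructions.

**Proposition 3.1 (Two heads).**

*(a) Some two-head reader ranks $a(z)$ strictly first on every view. Scaling up its scores sends the paired cross-entropy and the transported KL divergence to zero on all pairs of views.*

*(b) For every $v\in\mathbf 1^\perp$, some two-head reader has $u_g=P_gv$ for every binding, in both the base and the reversed order.*

**Implication.** Neither accuracy nor alignment under reversal tests more than two heads of capacity. A limit can appear only when alignment is required across more orders.

## 4 METHOD

### 4.1 Alignment Error

For a law of views and a vector $v\in\mathbf 1^\perp$, define

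$$\mathcal E_H(v)=\inf_{H\text{-head readers}}\mathbb E\|u_g-P_gv\|^2,\qquad \mathcal E_{\rm ign}(v)=\mathbb E\|v-P_gv\|^2,\qquad \nu=\frac{\|v\|^2}{m-1}.$$

The vector $P_gv$ is what the factorized predictor SIGMA-F returns. A reader with base scores $u_{g_0}=v$ has mean squared SIGMA residual at least $\mathcal E_H(v)$. A reader that ignores the guidance has residual $\mathcal E_{\rm ign}(v)$.

### 4.2 A Spectral Bound for Sums of Ratios

If the denominators in (1) did not depend on the outputs, the theorem of Eckart & Young (1936) would give a lower bound. They do depend on the outputs, and even the single matrix $[1/(p_i+q_j)]$ can have full rank. The next theorem shows that, for permutations, this freedom is worth at most a constant factor in rank.

**Theorem 4.1 (Spectral lower bound).** *Let $\beta$ be uniform on $S_n$, with matrix $B$. Let $\omega$ be independent of $\beta$ and take finitely many values. Let $t(\omega)$, $F_h(\omega)$ and $G_h(\beta)$ lie in $\mathbf 1^\perp\subset\mathbb R^n$, and let $p_h(\omega),q_h(\beta)>0$. Put*

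$$u(\omega,\beta)=\sum_{h=1}^H\frac{F_h(\omega)+G_h(\beta)}{p_h(\omega)+q_h(\beta)}. \tag{2}$$

*If $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $\Sigma=\mathbb E\,tt^\top$, then*

$$\mathbb E\|u-Bt\|^2\ \ge\ \sum_{j>50H}\sigma_j .$$

Appendices B.1–B.2 prove the theorem. A centered reader has the form (2) whenever each token depends on at most one of $\omega$ and $\beta$. The constant term is absorbed by writing $s_0=(s_0p_1+s_0q_1)/(p_1+q_1)$.

## 5 MAIN RESULTS

### 5.1 Rule Orders

**Theorem 5.1 (Any law of orders).** *Let $\alpha$ have any law, and let $a$ be uniform and independent of $\alpha$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathbb E[A^\top vv^\top A]$. Then*

$$\sum_{j>50H}\sigma_j\ \le\ \mathcal E_H(v)\ \le\ \sum_{j\ge H}\sigma_j .$$

*In particular, for uniform $\alpha$,*

$$(m-1-50H)_+\,\nu\ \le\ \mathcal E_H(v)\ \le\ (m-H)_+\,\nu. \tag{3}$$

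The base and reversed orders give a matrix of rank at most two. Suppose instead that the true label occupies $R$ equally likely slots and that $v=P_\perp e_z$. Then $R-1$ eigenvalues equal $1/R$, so the error is at least $1-(1+50H)/R$. Each further position therefore has a constant cost in heads, even when all wrong candidates are tied.

### 5.2 Composed Swaps

SIGMA's compositions move few labels. Descriptions and outputs are then strongly dependent, so Theorem 5.1 does not apply. Let $d(a)$ be the number of labels moved by $a$, and let $\bar d=\mathbb E\,d(a)$.

**Theorem 5.2 (Composition limit).** *Let $\alpha$ be uniform and independent of $a$.*

*(a) If the law of $a$ is invariant under conjugation, then $\mathcal E_H(v)\ge(\bar d-153H)\,\nu$.*

*(b) Let $a$ be a product of $k$ independent uniform swaps, with $1\le k<m/2$. For $v\ne0$ and $H\ge2$,*

$$\frac12-\frac{77H}{k}\ \le\ \frac{\mathcal E_H(v)}{\mathcal E_{\rm ign}(v)}\ \le\ \frac{4k}{H-1}.$$

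Relative error $1/4$ thus needs at least $k/308$ heads, and $17k+1$ heads suffice. Both bounds are independent of $m$ and $v$. A reader can have relative error $O(1/H)$ on single swaps in random order, while every reader of that size has relative error at least $1/2-o(1)$ as $k/H\to\infty$.

### 5.3 The Training Objective

A natural extension of SIGMA draws the edited view from all orders and bindings. Write $\mathrm{CE}(u,c)=-\log\mathrm{softmax}(u)_c$. The objective for our input is

$$\mathcal L_\lambda=\tfrac12\mathrm{CE}(u_{g_0},z)+\tfrac12\mathbb E\,\mathrm{CE}(u_g,a(z))+\frac{\lambda}{2m}\mathbb E\|u_g-P_gu_{g_0}\|^2 .$$

**Corollary 5.3 (A floor for the objective).** *Let $\alpha$ and $a$ be independent and uniform, and suppose $100H\le m-1$. Every $H$-head reader satisfies*

$$\mathcal L_\lambda\ \ge\ \min\Big\{\frac{\log m}{4},\ \frac{\lambda\log^2m}{1600\,H}\Big\}.$$

By Proposition 3.1(a), paired supervision and transported KL both have infimum zero with two heads.

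### 5.4 Extensions and Scope

**Separate queries.** Teacher forcing gives each candidate its own query. Call a reader *candidate-wise* if each score $s_g[c]$ is a scalar expression of the form (1), with its own $H$ heads.

**Proposition 5.4 (Candidate-wise readers).** *Under the assumptions of Theorem 5.2(a), every candidate-wise reader satisfies*

$$\mathbb E\|u_g-P_gv\|^2\ \ge\ (\bar d-3)\,\nu-90H\rho^2\log m,\qquad \rho=\max_cv_c-\min_cv_c .$$

For graded scores, where $\nu$ is a constant fraction of $\rho^2$, relative error $1/4$ on $k<m/2$ swaps still takes $\Omega(k/\log m)$ heads.

**Scope.** The lower bounds apply to each sibling group of a larger tree, with the remaining tokens held fixed. They do not cover nonlinear readouts, final normalization, or a second layer. A second layer allows the induction circuit of Bietti et al. (2023), which first merges each description with its output. The constants are not optimized, and the bounds are vacuous for groups as small as those typical of SIGMA's benchmarks. They describe scaling and do not contradict its experiments.

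## 6 CONCLUSION

In one attention layer with linear readout, correct answers take two heads, and so does alignment under reversal. Alignment under random orders takes a number of heads proportional to the number of composed swaps. Under uniform rebinding, its cost is set by the spectrum of the rule orders. The best constant in Theorem 4.1, and the effect of final normalization, remain open.

## A TECHNICAL DETAILS

### A.1 Two-Head Constructions

*Proof of Proposition 3.1.* Unless stated otherwise, tokens have weight one and value zero.

(a) Put $r_i=1/(N_0+i)$. In the first head, give the description of $z$ weight $1+i$ when it lies in slot $i$. Give output $c$ in slot $j$ the value $2r_je_c$ in the first head and $-N_0r_j^2e_c$ in the second. With $i=\alpha^{-1}(z)$ and $j=\beta^{-1}(c)$,

$$s_g[c]=2r_ir_j-r_j^2=r_i^2-(r_i-r_j)^2 .$$

The unique maximum is at $j=i$, that is, at $c=a(z)$.

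After scaling by $K$, the wrong candidates have probability $e^{-\Omega(K)}$ and all log-ratios are $O(K)$. Both losses therefore vanish as $K\to\infty$.

(b) In the first head, give weight two to description $1$ in slot $1$. The denominator is then $N_0+1$ in the base order and $N_0$ in the reversed order. Give output $c$ in slot $j$ the value $f_je_c$ in the first head and $N_0f'_je_c$ in the second. The scores in the two orders are

$$B\big(f/(N_0+1)+f'\big)\qquad\text{and}\qquad B\big(f/N_0+f'\big).$$

Choose $f$ and $f'$ so that each bracket equals $A^\top v$ for its order. □

### A.2 Products of Additive Functions

Call a function of the view *additive* if it is a sum over tokens.

**Lemma A.1.** *Let $L_1,\dots,L_{H-1}$ be additive scalars and $V_1,\dots,V_{H-1}$ additive vectors. Then $s_0+\sum_hL_hV_h$ is a uniform limit of $H$-head readers.*

*Proof.* For small $\epsilon>0$, give head $h$ the weights $w_h(\tau)=1/N_0-\epsilon L_h(\tau)>0$ and the values $V_h(\tau)/(\epsilon w_h(\tau))$. Its output is $V_h/(\epsilon(1-\epsilon L_h))$. Let the last head attend uniformly and output $-\sum_hV_h/\epsilon$. The total is

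$$s_0+\sum_h\frac{L_hV_h}{1-\epsilon L_h}.$$

Let $\epsilon\to0$. Convergence is uniform because there are finitely many views. □

## B THEORETICAL ANALYSIS AND PROOFS

Matrix norms and inner products are Frobenius. For arrays of equal shape, define

$$\Gamma_Z(M)=2\langle Z,M\rangle-\|M\|^2=\|Z\|^2-\|Z-M\|^2 .$$

We use two published inequalities.

- **Permanent inequality** (Carlen et al., 2006). For uniform $\beta\in S_n$ and nonnegative functions $f_i$,
$$\mathbb E\prod_if_i(\beta(i))\le\prod_i\Big(\frac1n\sum_cf_i(c)^2\Big)^{1/2}.$$
- **Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). If $\ell\ge r$, then $\ell$ polynomials of degree at most $D\ge1$ in $r$ real variables realize at most $(8eD\ell/r)^r$ patterns in $\{-,0,+\}^\ell$.

We also use a consequence of Jensen's inequality. If $\theta>0$ and $\mathbb Ee^{\theta Y_j}\le1$ for $j=1,\dots,K$, then

$$\mathbb E\max_jY_j\le\theta^{-1}\log K. \tag{B.1}$$

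**Proof roadmap.** We first reduce to polynomially many values of $\omega$. Projecting away $H$ directions then removes all the vectors $G_h$. What remains depends on $\beta$ through $H$ real numbers, and it has a cover of size $n^{O(H)}$. A random permutation matrix permits $\theta$ of order $\log n$ in (B.1), which cancels the logarithm in the size of the cover.

### B.1 Three Lemmas

**Lemma B.1 (Reduction to a matrix).** *Let $n\ge4$, and let $\omega$ and $\xi$ be independent with finitely many values. Let $t(\omega)\in\mathbf 1^\perp\subset\mathbb R^n$ and $\Sigma=\mathbb E\,tt^\top$. Let $Z(\xi)$ be a matrix with $n$ columns, and let $u(\omega,\xi)$ be arbitrary. There are values $\omega_1,\dots,\omega_N$ with $N\le n^2/2$ and a fixed $N\times n$ matrix $R$ such that $X=[u(\omega_1,\xi)\ \cdots\ u(\omega_N,\xi)]\,R$ satisfies*

$$\mathbb E\|u-Zt\|^2\ \ge\ \mathbb E\operatorname{tr}\big[(X-Z)\Sigma(X-Z)^\top\big].$$

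*Proof.* The pair $(tt^\top,\ \mathbb E_\xi\|u-Zt\|^2)$ is a function of $\omega$ with values in a space of dimension $\binom n2+1$. By Carathéodory's theorem, its mean is a convex combination of $N\le\binom n2+2\le n^2/2$ of its values. Call the weights $\pi_j$.

Let $T$ have columns $\sqrt{\pi_j}\,t(\omega_j)$, and let $U$ have columns $\sqrt{\pi_j}\,u(\omega_j,\xi)$. Then $TT^\top=\Sigma$, and the left side equals $\mathbb E\|U-ZT\|^2$. With $T^+$ the pseudoinverse, $T^+T$ is an orthogonal projector and $TT^+T=T$. Hence

$$\|U-ZT\|\ge\|(U-ZT)T^+T\|=\|(UT^+-Z)T\|.$$

Take $R=\operatorname{diag}(\sqrt{\pi_j})\,T^+$. □

**Lemma B.2 (Covering).** *For $q\in\Omega\subseteq\mathbb R^r$, let $M(q)$ be an array with $s$ entries, where $r\le s\le n^2$. Suppose each entry is a ratio of polynomials of degree at most $D$, with denominator positive on $\Omega$. Then some subfamily $\mathcal N$ of size at most $(200eDsn^2/r)^r$ satisfies*

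$$\sup_q\Gamma_Z(M(q))\le1+\max_{M\in\mathcal N\cup\{0\}}\Gamma_Z(M)\qquad\text{whenever }\|Z\|\le\sqrt n .$$

*Proof.* If $\|M\|>2\sqrt n$, then $\Gamma_Z(M)<0=\Gamma_Z(0)$. It remains to cover the members with $\|M\|\le2\sqrt n$.

Put $\eta=1/(6n^{3/2})$. The grid $\{j\eta:|j|\le12n^2\}$ spans $[-2\sqrt n,2\sqrt n]$. The comparisons of every entry with every grid point are given by the signs of at most $25sn^2$ polynomials of degree at most $D$. Keep one member for each sign pattern that occurs. The sign-pattern bound gives the stated size.

Two members $M,M'$ with the same pattern differ by at most $\eta$ in each entry. Therefore

$$|\Gamma_Z(M)-\Gamma_Z(M')|\le\|M-M'\|\,\|2Z-M-M'\|\le n\eta\cdot6\sqrt n=1 .\qquad\square$$

**Lemma B.3 (Permutation moment).** *Let $B$ be a uniform $n\times n$ permutation matrix. If every column of $M$ sums to zero, then*

$$\mathbb E\exp\Big(\frac{\log n}6\,\Gamma_B(M)\Big)\le1.$$

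*Proof.* Put $b=\frac13\log n$. Then $2be^{2b}\le n$, because $2\log y\le y$ for $y=n^{1/3}$.

Let $x$ be a column of $M$ and let $r=\|x\|$. We use $e^y\le1+y+\frac{y^2}2e^{|y|}$, then $2r\le2+r^2/2$, and finally $1+ye^{y/2}\le e^y$ for $y\ge0$. These give

$$\frac1n\sum_ce^{2bx_c}\ \le\ 1+\frac{2b^2r^2}{n}e^{2br}\ \le\ 1+br^2e^{br^2/2}\ \le\ e^{br^2}.$$

So $f_i(c)=\exp\big(\frac b2(2M_{ci}-\|Me_i\|^2)\big)$ has mean square at most one. Since $\prod_if_i(\beta(i))=\exp(\frac b2\Gamma_B(M))$, the permanent inequality finishes the proof. □

### B.2 Proof of Theorem 4.1

The rank of $\Sigma$ is at most $n-1$, so we may assume $n-1>50H$. Apply Lemma B.1 with $\xi=\beta$ and $Z=B$ to obtain $X$.

**The key estimate.** We claim that every fixed $n\times n$ matrix $E$ satisfies

$$\mathbb E\,\Gamma_B(XE)\le50H. \tag{B.2}$$

Write $q=(q_h(\beta))_h$ and $p_{hj}=p_h(\omega_j)$. Let $G$ have columns $G_h(\beta)$, and let $r_j^\top$ be row $j$ of $RE$. Then $XE=\Phi(q)+GW(q)$, where

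$$\Phi(q)=\sum_{h,j}\frac{F_h(\omega_j)\,r_j^\top}{p_{hj}+q_h},\qquad e_h^\top W(q)=\sum_j\frac{r_j^\top}{p_{hj}+q_h}.$$

Let $\Pi(q)$ project onto $\ker W(q)$, and put $M(q)=\Phi(q)\Pi(q)$. Then $XE\Pi=M(q)$, and the columns of $M(q)$ sum to zero. By orthogonality,

$$\begin{aligned}\Gamma_B(XE)&=\Gamma_B(M(q))+\Gamma_{B(I-\Pi)}\big(XE(I-\Pi)\big)\\ &\le\Gamma_B(M(q))+\|B(I-\Pi)\|^2\ \le\ \Gamma_B(M(q))+H.\end{aligned} \tag{B.3}$$

**Counting.** Multiply row $h$ of $W$ by $\prod_j(p_{hj}+q_h)>0$. The resulting matrix $\widetilde W$ has the same kernel, and its entries are polynomials of degree at most $N$.

For $S\subseteq[H]$, let $\Omega_S$ be the set of $q\in(0,\infty)^H$ at which the rows indexed by $S$ form a basis of the row space. These sets cover $(0,\infty)^H$. On $\Omega_S$,

$$\Pi=I-\widetilde W_S^\top(\widetilde W_S\widetilde W_S^\top)^{-1}\widetilde W_S ,$$

with $\Pi=I$ when $S$ is empty.

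By Cramer's rule, the entries of $\Pi$ are ratios of polynomials of degree at most $2NH$, with positive denominator. The same holds for $\Phi$ with degree $NH$. Lemma B.2 therefore applies on each $\Omega_S$, with

$$r=H,\qquad s=n^2,\qquad D=3NH\le\tfrac32n^2H.$$

The $2^H$ covers and the zero matrix together have at most

$$1+2^H(300e\,n^6)^H\le n^{8H}$$

members, since $n\ge52$. Lemma B.3 and (B.1) give $\mathbb E\sup_q\Gamma_B(M(q))\le1+48H$. Combined with (B.3), this proves (B.2).

**Summing the spectrum.** For $y>0$, let $E_y$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $y$. Then $\Sigma=\int_0^\infty E_y\,dy$, and

$$\|(X-B)E_y\|^2=\operatorname{rank}E_y-\Gamma_B(XE_y).$$

Lemma B.1 and (B.2) now yield

$$\mathbb E\|u-Bt\|^2\ge\int_0^\infty\mathbb E\|(X-B)E_y\|^2\,dy\ge\int_0^\infty(\operatorname{rank}E_y-50H)_+\,dy=\sum_{j>50H}\sigma_j .\qquad\square$$

### B.3 Rule Orders and the Objective

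*Proof of Theorem 5.1.* The permutation $\beta=a\alpha$ is uniform and independent of $\alpha$. Theorem 4.1, with $\omega=\alpha$ and $t=A^\top v$, gives the lower bound.

For the upper bound, let $f_h\in\mathbf 1^\perp$, for $h\le\min(H,m)-1$, be leading orthonormal eigenvectors of $\mathbb E\,tt^\top$. The functions $L_h=\langle f_h,A^\top v\rangle$ and $V_h=Bf_h$ are additive. By Lemma A.1, readers converge to $B\sum_hf_hf_h^\top t$, whose error is $\sum_{j\ge H}\sigma_j$. If $H\ge m$, this limit equals $P_gv$ on every view.

For uniform $\alpha$, symmetry and the trace give $\mathbb E\,tt^\top=\nu P_\perp$. This proves (3). □

*Proof of Corollary 5.3.* Put $\bar v=\mathbb E\,P_g^\top u_g$ and $\delta=50H/(m-1)\le\frac12$. Apply (3) to $\bar v/\delta$:

$$\mathbb E\|u_g\|^2-\frac{2\|\bar v\|^2}\delta+\frac{\|\bar v\|^2}{\delta^2}\ \ge\ (1-\delta)\frac{\|\bar v\|^2}{\delta^2}.$$

This simplifies to $\mathbb E\|u_g\|^2\ge\|\bar v\|^2/\delta$.

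The mean squared residual is at least the variance of $P_g^\top u_g$, which is at least $\|\bar v\|^2/(2\delta)$. So the penalty is at least $\lambda\|\bar v\|^2/(400H)$.

For centered $u$, Jensen's inequality gives $\mathrm{CE}(u,c)\ge\log m-u_c$. So the edited-view term is at least $\frac12(\log m-\|\bar v\|)$.

Use the penalty when $\|\bar v\|\ge\frac12\log m$, and the edited-view term otherwise. □

### B.4 Composed Swaps

*Proof of Theorem 5.2(a).* Put $\kappa=\alpha^{-1}a\alpha$. By conjugation invariance, $\kappa$ is independent of $\alpha$. Condition on $\kappa$. Since $\beta=\alpha\kappa$, each label $\alpha(j)$ determines exactly two tokens: the description in slot $j$ and the output in slot $\kappa^{-1}(j)$.

Color the $d(a)$ slots moved by $\kappa$ with three colors, so that $i$ and $\kappa(i)$ always differ. This is possible because every cycle is 3-colorable. Let $I=\{i_1,\dots,i_n\}$ be a color class with $n\ge2$. The set $J=\kappa(I)$ is disjoint from $I$.

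Condition further on the sets $S=\alpha(I)$ and $S'=\alpha(J)$, and on $\alpha$ outside $I\cup J$. Then

$$\omega=\alpha|_I\qquad\text{and}\qquad\beta':r\mapsto\alpha(\kappa(i_r))$$

are independent uniform bijections onto $S$ and $S'$. Each token depends on at most one of them. So the scores on $S'$, centered within $S'$, have the form (2).

Since $\beta'(r)=a(\alpha(i_r))$, coordinate $\beta'(r)$ of $P_gv$ equals $v_{\alpha(i_r)}$. The centered target is therefore $B't$, where $B'$ is the matrix of $\beta'$ and $t$ is a uniform rearrangement of the centered restriction of $v$ to $S$. Its second moment is $\nu_SP_\perp$, with $\nu_S=\|t\|^2/(n-1)$.

Centering cannot increase a norm. By Theorem 4.1, the conditional mean squared residual on $S'$ is at least $(n-1-50H)\nu_S$.

The number $\nu_S$ is the average of $\frac12(v_c-v_{c'})^2$ over pairs in $S$. Given $\kappa$, the set $S$ is uniform, so $\mathbb E[\nu_S\mid\kappa]=\nu$. The class thus contributes at least $(n-1-50H)\nu$. This also holds trivially when $n\le1$.

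The sets $S'$ of the three classes are disjoint. Summing and averaging over $\kappa$ gives $(\bar d-3-150H)\nu\ge(\bar d-153H)\nu$. □

*Proof of Theorem 5.2(b).* Write $P=P_g$. For any conjugation-invariant binding, $\mathbb EP$ acts on $\mathbf 1^\perp$ as the scalar $1-\bar d/(m-1)$. Hence

$$\mathcal E_{\rm ign}(v)=2\bar d\,\nu. \tag{B.4}$$

For $k$ swaps this scalar is $(1-\frac2{m-1})^k$. Since $k\le(m-1)/2$,

$$\bar d\ \ge\ 2k-\binom k2\frac4{m-1}\ \ge\ k.$$

Part (a) now gives the lower bound.

For the upper bound, put $r=H-1$. We may assume $r\le m$, since otherwise Appendix B.3 gives $\mathcal E_H(v)=0$. Let $\Delta=B-A$, and draw independent uniform vectors $f_1,\dots,f_r\in\{\pm1\}^m$. By Lemma A.1,

$$\hat u_g=v-\frac1{2r}\sum_{h=1}^r\langle v,\Delta f_h\rangle\,\Delta f_h$$

is a limit of $H$-head readers. It is centered, and it equals $v$ on the base view. We bound its variance and bias over the random signs.

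*Variance.* The entries of $\Delta f_h$ have size at most two and vanish on labels fixed by $a$. Thus $\|\Delta f_h\|^2\le8k$. Also, $\Delta\Delta^\top=2I-P-P^\top$ gives $\mathbb E_f\langle v,\Delta f_h\rangle^2=\|Pv-v\|^2$. The variance of $\hat u_g$ is therefore at most $\frac{2k}r\|Pv-v\|^2$.

*Bias.* The mean of $\hat u_g$ is $\frac12(P+P^\top)v$, so its squared bias is $\frac14\|P^2v-v\|^2$. A label moved by $a^2$ lies in a cycle of length at least three. It therefore belongs to the union of two sampled swaps that share exactly one label. Each pair of swaps has this property with probability at most $4/m$, so

$$\mathbb E\,d(a^2)\le3\binom k2\frac4m\le\frac{6k^2}m.$$

Applying (B.4) to $a^2$, the mean squared bias is at most $3k^2\nu/m\le\frac{3k}{2m}\mathcal E_{\rm ign}(v)$.

Averaged over signs and views, the relative error is at most $\frac{2k}r+\frac{3k}{2m}\le\frac{4k}r$. Some choice of signs does at least as well. □

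### B.5 Separate Queries

*Proof of Proposition 5.4.* The case $v=0$ is trivial. Otherwise rescale so that $\rho=1$. Use the coloring and conditioning of Appendix B.4. It suffices to show that a class of size $n\ge2$ contributes at least

$$\|t\|^2-30H\log n. \tag{B.5}$$

Indeed, $\|t\|^2$ has mean $(n-1)\nu$, and summing over the three classes gives the claim. Since $\|t\|^2\le n$, we may assume $n>30H\log n$. This forces $n>150$.

Fix distinct $c,c'\in S'$. The difference $s_g[c]-s_g[c']$ is a sum of $2H$ scalar ratios, each split between $\beta'$ and $\alpha|_I$. Its target is $t^\top x$, where

$$x=B'^\top(e_c-e_{c'}),\qquad \mathbb E\,xx^\top=\tfrac2{n-1}P_\perp.$$

Apply Lemma B.1 with the roles exchanged: $\omega=\beta'$, $\xi=\alpha|_I$, $Z=t^\top$, and $x$ as the vector. The mean squared error of the difference is at least

$$\frac2{n-1}\Big(\|t\|^2-\mathbb E\,\Gamma_{t^\top}(XP_\perp)\Big).$$

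The row $XP_\perp$ depends on $\xi$ through $4H$ real numbers, two for each ratio. Its entries are rational in these numbers, with positive denominator and degree at most $2NH\le n^2H$. Lemma B.2 gives a cover of size at most $1+(50en^5)^{4H}\le n^{24H}$, including zero.

The entries of $t$ have mean zero and range at most one. For every fixed row $M$, the permanent inequality and Hoeffding's lemma give

$$\mathbb E\,e^{\Gamma_{t^\top}(M)}\le\prod_i\big(e^{(4M_i)^2/8}\big)^{1/2}e^{-M_i^2}=1 .$$

By (B.1), $\mathbb E\,\Gamma_{t^\top}(XP_\perp)\le1+24H\log n\le30H\log n$.

Finally, every centered $y\in\mathbb R^n$ satisfies $\|y\|^2=\frac1n\sum_{c<c'}(y_c-y_{c'})^2$. Summing over the $\binom n2$ pairs proves (B.5). □
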